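# Quantum Fisher–Rao Gradient Flow: A Comparison Principle and Functional Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher–Rao gradient flows of $f$-divergences converge at rates that do not depend on the target distribution. The known proofs use the likelihood ratio, which has no canonical counterpart for quantum states. We show that the phenomenon nevertheless persists. For any two density matrices, the Bures inner product of the gradients of two quantum $f$-divergences is at least its Fisher–Rao counterpart for a classical pair with the same divergences. Consequently, every classical gradient dominance or dual gradient dominance inequality holds for quantum states with the same constant, although no nondegenerate $f$-divergence remains geodesically convex for all targets. The Bures metric is the only monotone metric with this property. We also determine exactly which monotone metrics retain three principal classical inequalities. As applications, we prove global exponential convergence, at rates independent of the Hamiltonian and the dimension, for the quantum natural gradient flow of every nondegenerate $f$-divergence and for the steepest entropy ascent equation.

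## 1. Introduction

Many methods for sampling a Gibbs density are built on gradient flows in the space of probability measures. In the Wasserstein geometry, their speed is governed by the log-Sobolev constant of the target. In the Fisher–Rao geometry, it can be bounded independently of the target [4, 15, 16].

The quantum version of the problem is to prepare or learn a Gibbs state
$$\sigma=e^{-H}/\operatorname{Tr}e^{-H},$$
where $H$ is a Hermitian matrix whose size is exponential in the number of particles. The analogue of the Fisher–Rao flow is the quantum natural gradient flow [13, 20, 23]. This paper asks whether its rate is also independent of the target, and in which quantum geometry.

### 1.1. Classical Fisher–Rao gradient flows: Functional inequalities

Let $\mathcal F$ be the set of convex $f\in C^2(0,\infty)$ with $f(1)=0$. We call $f$ *nondegenerate* if $f''(1)>0$. For probability measures $p,q$ with likelihood ratio $x=dp/dq$, put $D_f[p\|q]=\int f(x)\,dq$. The Fisher–Rao inner product of the gradients of $D_f$ and $D_h$ is
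$$\operatorname{Cov}_p(f',h')=\int f'(x)h'(x)\,dp-\int f'(x)\,dp\int h'(x)\,dp .$$
This is the rate at which $D_h$ decreases along the flow of $D_f$.

Carrillo, Chen, Huang, Huang and Wei [4, Sections 4 and 5] proved the following for nondegenerate $f\in\mathcal F$. We need these statements only for positive probability vectors of arbitrary length.

**(C1)** The gradient dominance condition $\operatorname{Cov}_p(f',f')\ge\alpha D_f$ holds for all $p,q$, with some $\alpha>0$, if and only if there is $\alpha'>0$ such that
$$\bigl(f'(y)-f'(x)\bigr)^2\ge\alpha'\Bigl(\frac1x-\frac1y\Bigr)\Bigl(\frac{f(x)}{1-x}-\frac{f(y)}{1-y}\Bigr)\qquad\text{for }0<x<1<y.\tag{1.1}$$
Condition (1.1) holds if $\inf_{(0,1]}x^2f''(x)>0$. It fails for $f=x\log x$.

**(C2)** Let $\chi(x)=(x-1)^2/x$. There is $\alpha_f>0$, depending only on $f$, such that the dual gradient dominance condition $\operatorname{Cov}_p(f',\chi')\ge\alpha_f(D_f+D_\chi)$ holds.

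**(C3)** If $f''(x)=x^\nu$ and $\bar f(x)=xf(1/x)$, then $\operatorname{Cov}_p(f',\bar f')\ge c_\nu(D_f+D_{\bar f})$. Here $c_\nu=1/2$ for $-2<\nu<-1$, and $c_\nu=1$ otherwise.

### 1.2. Analysis of quantum Fisher–Rao gradient flows

Three features of the classical setting disappear for matrices.

First, diffeomorphisms preserve the Fisher–Rao metric and map any smooth positive target to any other, which explains why the rates are uniform. Unitary conjugations preserve the spectrum, so they give no such explanation.

Second, the proofs of (C1)–(C3) use pointwise inequalities between increasing functions of the likelihood ratio. The first variations of two quantum divergences do not commute, and even the sign of their covariance is unclear.

Third, the Fisher–Rao metric is unique among metrics that contract under stochastic maps. Quantum channels admit an infinite family of such metrics, Petz's *monotone metrics* [19]. It includes the Bures, Wigner–Yanase and Bogoliubov–Kubo–Mori (BKM) metrics.

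We work with the quantum $f$-divergences of Hirche and Tomamichel [11]. They include the Umegaki relative entropy $D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$ and its reverse, the standard losses for preparing and learning Gibbs states.

### 1.3. Main results

Our first result says that noncommutativity can only increase dissipation in the Bures geometry, and that this singles the geometry out. The precise statements are Theorem 4.1, Corollary 4.3 and Theorem 6.2.

**Theorem 1.1 (informal).** *For every pair of quantum states there is a classical pair with the same $f$-divergences such that, for all $f,h\in\mathcal F$, the Bures inner product of the gradients of $D_f$ and $D_h$ is at least the classical one. Hence every classical gradient dominance or dual gradient dominance inequality holds in the Bures geometry, in every dimension and with the same constant. This is false for every other monotone metric, even if the constants are allowed to deteriorate.*

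These inequalities cannot come from convexity: by Theorem 3.1, no nondegenerate $f$-divergence is Bures geodesically convex for all targets.

Secondly, we find which parts of the classical theory survive in the other monotone metrics. Such a metric is specified by a mean $\mathfrak m(a,b)$. Let $\varphi(\log(a/b))$ be the ratio of $\mathfrak m(a,b)$ to the logarithmic mean. The details are in Theorems 5.1, 5.2 and 6.3.

**Theorem 1.2 (informal).** *Each inequality below holds uniformly in the target and the dimension exactly for the metrics indicated.*

| Inequality | Metrics |
|---|---|
| Gradient dominance for a given $f$ with $\inf_{(0,1]}x^2f''>0$ | $\inf\varphi>0$ |
| Gradient dominance for all nondegenerate $f$ satisfying (1.1) | $\mathfrak m(1,0)>0$ |
| Dual gradient dominance for the relative entropy and its reverse | $\varphi$ conditionally negative definite |

Thirdly, we obtain convergence of the dynamics; see Theorems 7.1 and 7.4.

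**Theorem 1.3 (informal).** *The Bures gradient flow of every nondegenerate $f$-divergence is globally well posed and converges exponentially from every full-rank state. The rate depends only on $f$, and the optimal asymptotic exponent is $2f''(1)$. The energy-conserving steepest entropy ascent equation converges with a bound that does not involve the Hamiltonian.*

These results concern continuous-time flows on the full state space. They do not bound the cost of simulating the flows.

### 1.4. Related works

#### 1.4.1. Quantum $f$-divergences

The divergences of [11] extend Frenkel's integral formula for the relative entropy [6]. Liu, Hirche and Cheng [14] represented them through the spectral projections of $\rho-\gamma\sigma$, and introduced the classical pair used here. Gour [9] used that representation to prove sharp trace inequalities. The representation is linear in the projections. Our new ingredient, Lemma 4.2, concerns products of projections at two different levels.

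#### 1.4.2. Gradient flows of quantum states

Carlen and Maas [3] developed the quantum Wasserstein theory, where the rates depend on the generator. For the BKM metric, the flows of the relative entropy and of its reverse are explicit by dual flatness [7]. Sbahi et al. [20] proved asymptotic efficiency of BKM natural gradient descent, assuming that the iterates converge. Sohail, Heidari and Pradhan [22] obtained linear convergence of quantum natural gradient descent under an assumed gradient dominance condition.

The Bures metric is the smallest monotone metric, so it gives the fastest instantaneous decrease of a fixed loss; see [17]. That ordering does not control mixed terms and gives no comparison with a classical flow. A different characterization of the Bures metric, through Gaussian states, appears in [12].

The steepest entropy ascent equation was introduced in [1], and its linearization at equilibrium was studied in [8]. We are not aware of earlier target-independent functional inequalities for general quantum $f$-divergences.

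### 1.5. Organization of this paper

Section 2 defines the flows, and Section 3 treats geodesic convexity. Section 4 proves the comparison principle. Sections 5 and 6 study gradient dominance and dual gradient dominance. Section 7 proves convergence, and Section 8 concludes.

## 2. Gradient Flows of Quantum $f$-divergences

Let $\mathcal P_n$ be the set of positive definite $n\times n$ matrices of trace one. We write $A=A_+-A_-$ for the decomposition of a Hermitian matrix into positive and negative parts, and $E_{ij}$ for the matrix units.

### 2.1. Monotone metrics

Let $\mathfrak m(a,b)>0$ be symmetric and homogeneous of degree one, with $\mathfrak m(1,1)=1$ and $\mathfrak m(\cdot,1)$ operator monotone. Such a mean is concave and satisfies $\mathfrak m(a,b)\le(a+b)/2$. In an eigenbasis of $\rho$, with eigenvalues $r_i$, set
$$(J_\rho X)_{ij}=\mathfrak m(r_i,r_j)X_{ij}.$$
By [19], the monotone metrics that reduce to the Fisher–Rao metric on diagonal matrices are exactly $g_\rho(\xi,\eta)=\operatorname{Tr}\xi J_\rho^{-1}\eta$.

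The arithmetic mean gives the **Bures metric**, normalized as the quantum Fisher information. The logarithmic mean gives the BKM metric, and in that case we write $\Lambda_\rho$ for $J_\rho$. The ratio of $\mathfrak m$ to the logarithmic mean is the even function
$$\varphi(\omega)=\frac{\omega\,\mathfrak m(e^\omega,1)}{e^\omega-1},\qquad\varphi(0)=1 .$$

An energy with first variation $G$ has gradient $J_\rho G-\operatorname{Tr}(\rho G)\rho$. The inner product of two gradients is therefore
$$\operatorname{Cov}^{\mathfrak m}_\rho(G,G')=\operatorname{Tr}GJ_\rho G'-\operatorname{Tr}\rho G\,\operatorname{Tr}\rho G'.$$
It is unchanged if multiples of $I$ are added to $G$ or $G'$. With $G^\circ=G-\operatorname{Tr}(\rho G)I$, we have
$$\operatorname{Cov}^{\mathfrak m}_\rho(G,G)=\sum_{i,j}\mathfrak m(r_i,r_j)\,|G^\circ_{ij}|^2.\tag{2.1}$$

### 2.2. Divergences and their first variations

Following [11], define for $f\in\mathcal F$
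$$D_f[\rho\|\sigma]=\int_0^1f''(\gamma)\operatorname{Tr}(\gamma\sigma-\rho)_+\,d\gamma+\int_1^\infty f''(\gamma)\operatorname{Tr}(\rho-\gamma\sigma)_+\,d\gamma.\tag{2.2}$$
By [6, 11], the choice $f=x\log x$ gives $D(\rho\|\sigma)$, and $f=-\log x$ gives $D(\sigma\|\rho)$.

For positive definite $\rho,\sigma$ of arbitrary trace, put
$$A_\gamma=\rho-\gamma\sigma,\qquad P_\gamma=\mathbf 1_{(0,\infty)}(A_\gamma).$$
The matrix $A_\gamma$ is singular exactly when $\gamma$ lies in the spectrum $\Sigma$ of $\sigma^{-1/2}\rho\sigma^{-1/2}$. Let $x_-=\min\Sigma$ and $x_+=\max\Sigma$, and define
$$G_f=f'(x_-)I+\int_{x_-}^{x_+}f''(\gamma)P_\gamma\,d\gamma=f'(x_+)I-\int_{x_-}^{x_+}f''(\gamma)(I-P_\gamma)\,d\gamma.\tag{2.3}$$
Replacing $[x_-,x_+]$ by a larger interval does not change $G_f$.

The next lemma is essentially contained in [14]. Both lemmas are proved in Appendix A.

**Lemma 2.1.** *There is a positive measure $q$ on $[x_-,x_+]$ such that, with $p(dx)=x\,q(dx)$,*
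$$q((\gamma,\infty))=\operatorname{Tr}\sigma P_\gamma,\qquad p((\gamma,\infty))=\operatorname{Tr}\rho P_\gamma\qquad(\gamma\notin\Sigma).$$
*Moreover $\operatorname{Tr}\sigma G_f=\int f'dq$ and $\operatorname{Tr}\rho G_f=\int f'dp$. If $\rho,\sigma\in\mathcal P_n$, then $p$ and $q$ are probability measures and $D_f[\rho\|\sigma]=D_f[p\|q]$ for every $f\in\mathcal F$.*

**Lemma 2.2.** *The function $D_f[\,\cdot\,\|\sigma]$ is differentiable on $\mathcal P_n$ with first variation $G_f$. Its derivative is locally Lipschitz.*

The Bures gradient flow of $D_f$ is thus
$$\frac{d\rho}{dt}=-\frac12(\rho G_f+G_f\rho)+\operatorname{Tr}(\rho G_f)\rho.\tag{2.4}$$

We write $\Gamma^{\mathfrak m}_{f,h}=\operatorname{Cov}^{\mathfrak m}_\rho(G_f,G_h)$, and omit the superscript for the Bures metric:
$$\Gamma_{f,h}=\operatorname{Re}\operatorname{Tr}\rho G_fG_h-\operatorname{Tr}\rho G_f\,\operatorname{Tr}\rho G_h .$$
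Along the flow of $D_f$ in the metric $\mathfrak m$, we have $\frac{d}{dt}D_h=-\Gamma^{\mathfrak m}_{f,h}$.

**Condition 2.3.** *In the metric $\mathfrak m$, the function $f$ satisfies gradient dominance, respectively the pair $(f,h)$ satisfies dual gradient dominance, with constant $\alpha>0$ if*
$$\Gamma^{\mathfrak m}_{f,f}\ge\alpha D_f,\qquad\text{respectively}\qquad\Gamma^{\mathfrak m}_{f,h}\ge\alpha(D_f+D_h),$$
*for all $n$ and all $\rho,\sigma\in\mathcal P_n$.*

We say that an inequality holds *classically* if it holds for diagonal $\rho,\sigma$ of all sizes. For such pairs $\Gamma^{\mathfrak m}_{f,h}=\operatorname{Cov}_p(f',h')$, whatever $\mathfrak m$ is.

## 3. Geodesic Convexity in the Bures Geometry

Classically, $D_f$ is strongly geodesically convex when $f$ is nondegenerate and $xf'(x)$ is concave [4, Section 3]. Nothing of this kind remains for matrices.

**Theorem 3.1.** *For every nondegenerate $f\in\mathcal F$ there are $\sigma\in\mathcal P_3$ and a Bures geodesic segment on which $D_f[\,\cdot\,\|\sigma]$ is larger at an interior point than at both endpoints.*

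*Proof.* Let $X$ be Hermitian. As long as $I+sX>0$, the curve $s\mapsto(I+sX)\rho_0(I+sX)$ is a Bures geodesic in the cone of positive matrices [2]. Dividing by the trace gives a geodesic of $\mathcal P_n$, up to parametrization. We take
$$X=E_{12}+E_{21}+E_{23}+E_{32},\qquad T_\pm=I\pm\tfrac12X,\qquad\rho_\pm=\frac{T_\pm\rho_0T_\pm}{\operatorname{Tr}T_\pm\rho_0T_\pm}.$$
The eigenvalues of $T_\pm$ are $1$ and $1\pm1/\sqrt2$, so $\rho_0$ lies on a geodesic from $\rho_-$ to $\rho_+$.

**Case 1: $\int_0^1\gamma f''(\gamma)\,d\gamma<\infty$.** Since $\operatorname{Tr}(\gamma\sigma-\rho)_+\le\gamma$, formula (2.2) extends $D_f[\,\cdot\,\|\sigma]$ continuously to singular states. Take $\sigma=\operatorname{diag}(1,2,2)/5$ and let $\rho_0\to E_{11}$. Then $\rho_\pm\to w_\pm w_\pm^\dagger$, where $w_\pm=(2,\pm1,0)/\sqrt5$.

The matrix $w_\pm w_\pm^\dagger-\gamma\sigma$ has at most one positive eigenvalue. Its largest eigenvalue is strictly below $1-\gamma/5$, because $w_\pm$ is not parallel to the first coordinate vector. Hence
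$$\operatorname{Tr}(w_\pm w_\pm^\dagger-\gamma\sigma)_+\le(1-\gamma/5)_+=\operatorname{Tr}(E_{11}-\gamma\sigma)_+,$$
with strict inequality near $\gamma=1$. Since $\operatorname{Tr}(\gamma\sigma-\rho)_+=\operatorname{Tr}(\rho-\gamma\sigma)_++\gamma-1$, this gives $D_f[E_{11}\|\sigma]>D_f[w_\pm w_\pm^\dagger\|\sigma]$. Any $\rho_0\in\mathcal P_3$ close enough to $E_{11}$ therefore works.

**Case 2: $\int_0^1\gamma f''(\gamma)\,d\gamma=\infty$.** Put $c=1/40$, $\eta=c/40$ and $v=(3,0,-1)/\sqrt{10}$. For $\epsilon\le1/4$, take
$$\sigma=(1-3\eta)vv^\dagger+\eta I,\qquad\rho_0=\operatorname{diag}\Bigl(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon\Bigr).$$
The squared ratio of the extreme eigenvalues of $T_\pm$ exceeds $c$. So the smallest eigenvalue of $\rho_\pm$ is at least $c\epsilon$, and the other two are at least $c/3$.

Let $\Pi$ project onto an eigenvector for the smallest eigenvalue of $\rho_\pm$. As $\epsilon\to0$, its range converges to the span of $T_\pm^{-1}(0,0,1)\propto(1,\mp2,3)$, which is orthogonal to $v$. For small $\epsilon$ we thus have $\operatorname{Tr}\Pi\sigma\le2\eta$, and
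$$\sigma\le2\Pi\sigma\Pi+2(I-\Pi)\sigma(I-\Pi)\le4\eta\Pi+2(I-\Pi).$$
For $\gamma\le c/6$ it follows that $\gamma\sigma-\rho_\pm\le c(\gamma/10-\epsilon)\Pi$. Since also $\sigma_{33}\ge1/10$,
$$\operatorname{Tr}(\gamma\sigma-\rho_\pm)_+\le c\,(\gamma/10-\epsilon)_+,\qquad\operatorname{Tr}(\gamma\sigma-\rho_0)_+\ge(\gamma/10-\epsilon)_+ .$$
The contribution of $\gamma\ge c/6$ to (2.2) is at most a constant $C$ independent of $\rho$. Therefore
$$D_f[\rho_0\|\sigma]-D_f[\rho_\pm\|\sigma]\ge(1-c)\int_0^{c/6}f''(\gamma)(\gamma/10-\epsilon)_+\,d\gamma-C,$$
which tends to $+\infty$ as $\epsilon\to0$. ∎

## 4. Comparison with the Fisher–Rao Geometry

For $0<\gamma<\lambda$, define
$$R(\gamma,\lambda)=R(\lambda,\gamma)=\frac{\lambda\operatorname{Tr}\bigl[(A_\gamma)_-P_\lambda\bigr]+\gamma\operatorname{Tr}\bigl[(A_\lambda)_+(I-P_\gamma)\bigr]}{\lambda-\gamma}.$$
Each trace is that of a product of two positive semidefinite matrices, so $R\ge0$.

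**Theorem 4.1.** *Let $\rho,\sigma$ be positive definite, let $p$ be as in Lemma 2.1, and let $f,h\in\mathcal F$. Then*
$$\operatorname{Re}\operatorname{Tr}\rho G_fG_h=\int f'h'\,dp+\iint_{[x_-,x_+]^2}f''(\gamma)h''(\lambda)R(\gamma,\lambda)\,d\gamma\,d\lambda.\tag{4.1}$$
*In particular, for $\rho,\sigma\in\mathcal P_n$,*
$$\Gamma_{f,h}\ge\operatorname{Cov}_p(f',h')\ge0.\tag{4.2}$$
*If $f''$ and $h''$ are everywhere positive, the first inequality is an equality if and only if $\rho$ and $\sigma$ commute.*

For commuting matrices the $P_\gamma$ are nested, so $P_\gamma P_\lambda=P_\lambda$ for $\gamma<\lambda$. In general they neither commute nor are ordered. The next lemma shows that the resulting error has a sign once it is tested against $\rho$.

**Lemma 4.2.** *For $0<\gamma<\lambda$, we have $\operatorname{Tr}\rho P_\gamma P_\lambda=\operatorname{Tr}\rho P_\lambda+R(\gamma,\lambda)$.*

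*Proof.* Eliminating $\sigma$ from $A_\gamma$ and $A_\lambda$ gives
$$(\lambda-\gamma)\rho=\lambda A_\gamma-\gamma A_\lambda .$$
Multiply on the right by $(I-P_\gamma)P_\lambda$ and take the trace. In the first term use $A_\gamma(I-P_\gamma)=-(A_\gamma)_-$. In the second use cyclicity and $P_\lambda A_\lambda=(A_\lambda)_+$. The result is
$$(\lambda-\gamma)\operatorname{Tr}\rho(I-P_\gamma)P_\lambda=-\lambda\operatorname{Tr}\bigl[(A_\gamma)_-P_\lambda\bigr]-\gamma\operatorname{Tr}\bigl[(A_\lambda)_+(I-P_\gamma)\bigr].\qquad∎$$

*Proof of Theorem 4.1.* By Lemmas 2.1 and 4.2, for almost all $(\gamma,\lambda)$,
$$\operatorname{Tr}\rho P_\gamma=\int\mathbf 1_{x>\gamma}\,dp,\qquad\operatorname{Re}\operatorname{Tr}\rho P_\gamma P_\lambda=\int\mathbf 1_{x>\gamma}\mathbf 1_{x>\lambda}\,dp+R(\gamma,\lambda).$$
The second identity holds for either order of $\gamma$ and $\lambda$, since both sides are symmetric. On $[x_-,x_+]$ we have
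$$f'(x)=f'(x_-)+\int_{x_-}^{x_+}f''(\gamma)\mathbf 1_{x>\gamma}\,d\gamma,$$
which is (2.3) with $P_\gamma$ replaced by $\mathbf 1_{x>\gamma}$. Expanding the products $G_fG_h$ and $f'h'$ gives (4.1). Subtracting $\operatorname{Tr}\rho G_f\operatorname{Tr}\rho G_h=\int f'dp\int h'dp$ gives the first inequality in (4.2). The second holds because $f'$ and $h'$ are nondecreasing.

If $\rho$ and $\sigma$ commute, then $R=0$. Conversely, suppose that equality holds and $f'',h''>0$. By continuity, $R(\gamma,\lambda)=0$ for all $\gamma<\lambda$ in $[x_-,x_+]\setminus\Sigma$. Since $A_\gamma$ is invertible, $\operatorname{Tr}[(A_\gamma)_-P_\lambda]=0$ forces $P_\lambda\le P_\gamma$. The rank of $P_\gamma$ is locally constant off $\Sigma$, so $P_\gamma$ itself is locally constant there. It then commutes with $A_\gamma$ for two values of $\gamma$, and hence with $\sigma$.

By Lemma 2.2, $\log\rho-\log\sigma$ equals $G_{x\log x}$ up to a multiple of $I$. By (2.3) it commutes with $\sigma$, and therefore so does $\rho$. ∎

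**Corollary 4.3 (transfer principle).** *Let $f,h,k_1,\dots,k_N\in\mathcal F$, and let $\Phi$ be continuous on $[0,\infty)^N$. The inequality*
$$\Gamma_{f,h}\ge\Phi(D_{k_1},\dots,D_{k_N})$$
*holds for all $n$ and all $\rho,\sigma\in\mathcal P_n$ if and only if it holds classically.*

*Proof.* Assume that it holds classically, and let $q$ be the measure of Lemma 2.1. Partition $[x_-,x_+]$ into short intervals, and move the $q$-mass of each interval to its barycenter. This gives finitely supported probability measures $q_j$ of mean one that converge weakly to $q$.

The pair $(xq_j,q_j)$ is a pair of positive probability vectors, so it satisfies the inequality. All integrands are continuous on $[x_-,x_+]$. Passing to the limit gives
$$\operatorname{Cov}_p(f',h')\ge\Phi\bigl(D_{k_1}[p\|q],\dots,D_{k_N}[p\|q]\bigr).$$
Now apply (4.2) and Lemma 2.1. The converse is immediate. ∎

*Remark 4.4.* Identity (4.1) needs no normalization, so it can be integrated over a parameter $\theta\in\mathbb R^d$. Hence (4.2) and Corollary 4.3 also hold for matrix-valued probability densities with $C^{-1}\sigma(\theta)\le\rho(\theta)\le C\sigma(\theta)$, with $\operatorname{Tr}$ replaced by $\int\operatorname{Tr}(\cdot)\,d\theta$. This is the noncommutative Fisher–Rao space of [18]. The scalar case is the geometry of [4]. ◊

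## 5. Functional Inequality: Gradient Dominance Condition

### 5.1. The two-point condition

Write $\mathfrak m(1,0)=\lim_{b\downarrow0}\mathfrak m(1,b)$. This number is positive for the Bures and Wigner–Yanase metrics, and zero for the BKM metric.

**Theorem 5.1.** *Let $f\in\mathcal F$ be nondegenerate.*

1. *In the Bures metric, $f$ satisfies gradient dominance if and only if (1.1) holds. The optimal constant equals the classical one.*
2. *The same equivalence holds in every monotone metric with $\mathfrak m(1,0)>0$.*
3. *If $\mathfrak m(1,0)=0$, the equivalence fails for $f(x)=(\sqrt x-1)^2$.*

*Proof.* Part 1 follows from (C1) and Corollary 4.3.

For part 2, concavity and homogeneity give $\mathfrak m(a,b)\ge\mathfrak m(1,0)(a+b)$. By (2.1), $\Gamma^{\mathfrak m}_{f,f}\ge2\mathfrak m(1,0)\Gamma_{f,f}$, so (1.1) is sufficient. Diagonal matrices show that it is necessary.

For part 3, note that $f'(x)=1-x^{-1/2}$. With $B=\int\sqrt x\,dq\in(0,1]$, we have
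$$\operatorname{Cov}_p(f',f')=1-B^2\ge1-B=\tfrac12D_f[p\|q].$$
So (1.1) holds by (C1).

Now fix $\sigma\in\mathcal P_2$, write $a=\sigma_{22}$, and let $\rho=\operatorname{diag}(1-\epsilon,\epsilon)$ with $\epsilon\le1/4$. By (2.3),
$$W:=I-G_f=\frac12\int_{x_-}^\infty\gamma^{-3/2}(I-P_\gamma)\,d\gamma,\qquad0\le W\le x_-^{-1/2}I.$$
Also $1/x_-\le\operatorname{Tr}\rho^{-1}\sigma\le a/\epsilon+2$.

Since $[\rho,P_\gamma]=\gamma[\sigma,P_\gamma]$ and $\|[\sigma,P_\gamma]\|\le1$, we have $(1-2\epsilon)|(P_\gamma)_{12}|\le\gamma$. Thus $|(P_\gamma)_{12}|\le\min(2\gamma,1)$, and integration gives $|W_{12}|\le3$. Hence
$$\Gamma^{\mathfrak m}_{f,f}=\epsilon(1-\epsilon)(W_{11}-W_{22})^2+2\mathfrak m(1-\epsilon,\epsilon)|W_{12}|^2\le a+2\epsilon+18\,\mathfrak m(1,\epsilon).$$

Suppose that gradient dominance holds with constant $\alpha$. Letting $\epsilon\to0$ and applying Fatou's lemma to (2.2) gives $\alpha D_f[E_{11}\|\sigma]\le a$. By Fatou's lemma again, this extends to $\sigma=ww^\dagger$ with $w=(\sqrt{1-a},\sqrt a)$.

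For this $\sigma$, the matrix $\gamma\sigma-E_{11}$ has trace $\gamma-1$ and determinant $-\gamma a$. Its positive eigenvalue $\mu$ therefore solves $\mu(\mu+1-\gamma)=\gamma a$. For $1/2\le\gamma\le1-\sqrt a$, we get $\mu\le\sqrt a\le1-\gamma$, and then $\mu\ge a/(4(1-\gamma))$. Since $f''\ge1/2$ on this interval,
$$D_f[E_{11}\|\sigma]\ge\frac a8\log\frac1{2\sqrt a}.$$
This is a contradiction for small $a$. ∎

### 5.2. The reverse relative entropy and related divergences

The next theorem applies in particular to $D(\sigma\|\rho)$, and to $f''=x^\nu$ for every $\nu\le-2$.

**Theorem 5.2.** *Let $f\in\mathcal F$ satisfy $\inf_{(0,1]}x^2f''(x)>0$. Then $f$ satisfies gradient dominance in the metric $\mathfrak m$ if and only if $\inf\varphi>0$.*

*Proof.* We may assume $f'(1)=0$.

By (2.1), $\Gamma^{\mathfrak m}_{f,f}\ge(\inf\varphi)\,\Gamma^{\rm BKM}_{f,f}$. So for sufficiency we need only treat the BKM metric. For $h=-\log x$, the first variation of $D_h$ is $-\Lambda_\rho^{-1}\sigma$, and the BKM gradient is $\rho-\sigma$. Lemma 2.1 gives
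$$\Gamma^{\rm BKM}_{f,h}=\operatorname{Tr}(\rho-\sigma)G_f=\int(x-1)f'(x)\,dq,\qquad\Gamma^{\rm BKM}_{h,h}=\int\frac{(x-1)^2}x\,dq .$$

Convexity gives $(x-1)f'(x)\ge f(x)$. There is also $c>0$ with $(x-1)f'(x)\ge c(x-1)^2/x$ for all $x$. For $x<1$, this follows by integrating the hypothesis. For $x>1$, it follows from $f'(x)\ge c\min(x-1,1)$, which holds since $f''(1)>0$. The Cauchy–Schwarz inequality now yields, for $\rho\ne\sigma$,
$$\Gamma^{\rm BKM}_{f,f}\ge\bigl(\Gamma^{\rm BKM}_{f,h}\bigr)^2\big/\Gamma^{\rm BKM}_{h,h}\ge cD_f .$$

For necessity, take $\rho=\operatorname{diag}(r_1,r_2)$ and $\sigma=\rho-\kappa(E_{12}+E_{21})$, and let $\kappa\to0$. Let $\ell$ be the logarithmic mean of $r_1$ and $r_2$. Then $x_\pm=1+O(\kappa)$. Comparing $f''(\gamma)$ with $f''(1)/\gamma$ in (2.3) gives, up to multiples of $I$,
$$G_f=f''(1)(\log\rho-\log\sigma)+o(\kappa)=\frac{f''(1)\kappa}\ell(E_{12}+E_{21})+o(\kappa).$$
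The same comparison in (2.2) gives $D_f=f''(1)\kappa^2/\ell+o(\kappa^2)$. Hence $\Gamma^{\mathfrak m}_{f,f}/D_f\to2f''(1)\varphi(\log(r_1/r_2))$, and $r_1/r_2$ is arbitrary. ∎

## 6. Functional Inequality: Dual Gradient Dominance Condition

### 6.1. General results in the Bures geometry

Corollary 4.3, applied to (C2) and (C3), gives the following.

**Theorem 6.1.** *Let $\rho,\sigma\in\mathcal P_n$. For every nondegenerate $f\in\mathcal F$,*
$$\Gamma_{f,\chi}\ge\alpha_f\bigl(D_f[\rho\|\sigma]+D_\chi[\rho\|\sigma]\bigr).$$
*If $f''(x)=x^\nu$, then also*
$$\Gamma_{f,\bar f}\ge c_\nu\bigl(D_f[\rho\|\sigma]+D_{\bar f}[\rho\|\sigma]\bigr).$$
*The constants are those of (C2) and (C3).*

### 6.2. Uniqueness of the Bures geometry

**Theorem 6.2.** *Suppose that $\mathfrak m$ is not the arithmetic mean. Then there are $f,h\in\mathcal F$ with $f'',h''>0$ that satisfy dual gradient dominance classically, while $\Gamma^{\mathfrak m}_{f,h}<0$ for some $\rho,\sigma\in\mathcal P_3$.*

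In particular, the Bures metric is the only monotone metric in which every $f$-divergence is nonincreasing along the gradient flow of every other.

*Proof.* Choose $r_1,r_2>0$ with $r_1+r_2=1$ and $\delta:=\frac12-\mathfrak m(r_1,r_2)>0$. For small $\kappa>0$, let
$$\rho=\operatorname{diag}(\delta r_1,\delta r_2,1-\delta),\qquad\sigma=\rho-\kappa(E_{12}+E_{21}).$$
Let $\Pi$ project onto $(1,1,0)/\sqrt2$. The upper $2\times2$ block of $A_\gamma$ is invertible at $\gamma=1$, and the last diagonal entry is $(1-\gamma)(1-\delta)$. So $P_\gamma\to\Pi+E_{33}$ as $\gamma\uparrow1$, and $P_\lambda\to\Pi$ as $\lambda\downarrow1$. We compute
$$\operatorname{Cov}^{\mathfrak m}_\rho(\Pi+E_{33},\Pi)=\frac\delta4\bigl(1+2\mathfrak m(r_1,r_2)\bigr)-\Bigl(1-\frac\delta2\Bigr)\frac\delta2=-\frac{\delta^2}4 .$$
Hence there is $s>0$ such that $\operatorname{Cov}^{\mathfrak m}_\rho(P_\gamma,P_\lambda)<0$ whenever $1-s<\gamma<1<\lambda<1+s$.

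Choose $f_0,h_0\in\mathcal F$ whose second derivatives are not identically zero and are supported in $(1-s,1)$ and $(1,1+s)$, respectively. By (2.3), $\Gamma^{\mathfrak m}_{f_0,h_0}<0$. By bilinearity, the same holds for $f=f_0+\eta\chi$ and $h=h_0+\eta\chi$ when $\eta>0$ is small.

Classically, covariances of nondecreasing functions are nonnegative. So (C2) gives
$$\operatorname{Cov}_p(f',h')\ge\eta\operatorname{Cov}_p(f',\chi')\ge\eta\alpha_fD_f,$$
and likewise $\operatorname{Cov}_p(f',h')\ge\eta\alpha_hD_h$. Averaging these bounds gives classical dual gradient dominance. ∎

### 6.3. The relative entropy in a general monotone metric

For the relative entropy the admissible metrics can again be identified. The use of positive definite functions to compare matrix means goes back to Hiai and Kosaki [10].

**Theorem 6.3.** *Let $f=x\log x$ and $h=-\log x$. The following are equivalent.*

1. *$\Gamma^{\mathfrak m}_{f,h}\ge D(\rho\|\sigma)+D(\sigma\|\rho)$ for all $n$ and all $\rho,\sigma\in\mathcal P_n$.*
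2. *$\Gamma^{\mathfrak m}_{f,h}\ge0$ for all $n$ and all $\rho,\sigma\in\mathcal P_n$.*
3. *$\varphi$ is conditionally negative definite: $\sum_{i,j}c_ic_j\varphi(t_i-t_j)\le0$ for all finite real families $(t_i)$ and $(c_i)$ with $\sum_ic_i=0$.*

*Proof.* Let $\Psi=\Lambda_\rho^{-1}J_\rho-\mathrm{id}$. In an eigenbasis of $\rho$, it multiplies the $(i,j)$ entry by $\psi_{ij}=\varphi(\log r_i-\log r_j)-1$. In particular $\Psi(\log\rho)=0$. The two first variations are $\log\rho-\log\sigma$ and $-\Lambda_\rho^{-1}\sigma$, and $\operatorname{Tr}\rho\Lambda_\rho^{-1}\sigma=1$. Since $\Lambda_\rho$ is self-adjoint,
$$\Gamma^{\mathfrak m}_{f,h}=D(\rho\|\sigma)+D(\sigma\|\rho)+\operatorname{Tr}\sigma\Psi(\log\sigma).\tag{6.1}$$
Clearly 1 implies 2.

*3 implies 1.* By Schoenberg's theorem [21], the matrix $(e^{-s\psi_{ij}})$ is positive semidefinite for every $s\ge0$. Its diagonal entries equal one. By the Schur product theorem, $e^{-s\Psi}$ is thus positive, unital and trace preserving.

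Write $\sigma=\sum_k\mu_kQ_k$ with rank-one spectral projections $Q_k$. The matrix $B_{kl}=\operatorname{Tr}Q_ke^{-s\Psi}(Q_l)$ is doubly stochastic. Birkhoff's theorem and the rearrangement inequality give
$$\operatorname{Tr}\sigma e^{-s\Psi}(\log\sigma)=\sum_{k,l}B_{kl}\,\mu_k\log\mu_l\le\operatorname{Tr}\sigma\log\sigma .$$
Differentiating at $s=0$ shows that the last term of (6.1) is nonnegative.

*2 implies 3.* Suppose that 3 fails for $t,c\in\mathbb R^k$, with $|c|=1$. Let $\Psi_0$ be entrywise multiplication by $\varphi(t_i-t_j)-1$, and let $v=(1,\dots,1)/\sqrt k$. Then $v\perp c$ and $\operatorname{Tr}vv^\dagger\Psi_0(cc^\dagger)>0$. For small $\eta>0$, the matrix
$$S=vv^\dagger+\eta(I-vv^\dagger-cc^\dagger)$$
still satisfies $b:=\operatorname{Tr}S\Psi_0(cc^\dagger)>0$.

Define block diagonal $\rho,\sigma\in\mathcal P_{k+1}$ with upper blocks $\epsilon\operatorname{diag}(e^{t_i})$ and $(S+\delta cc^\dagger)/(2k)$. The last diagonal entries are fixed by the trace. As $\delta\to0$, we have $\log\sigma=(\log\delta)cc^\dagger+O(1)$, so (6.1) becomes
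$$\Gamma^{\mathfrak m}_{f,h}=\Bigl(\epsilon\sum_ic_i^2e^{t_i}-\frac b{2k}\Bigr)\log\frac1\delta+O(1).$$
For small fixed $\epsilon$, this tends to $-\infty$. ∎

*Remark 6.4.* The BKM, Bures and Wigner–Yanase metrics have $\varphi=1$, $\frac\omega2\coth\frac\omega2$ and $\frac\omega4\coth\frac\omega4$. All three satisfy condition 3, because
$$y\coth y=1+2\sum_{j\ge1}\Bigl(1-\frac{\pi^2j^2}{y^2+\pi^2j^2}\Bigr)$$
and each fraction is a positive definite function.

The mean $\frac13(a+b)+\frac23\frac{ab}{a+b}$ has $\varphi=1+\omega^4/180+O(\omega^6)$. It violates condition 3 with $t=(0,\omega,2\omega)$, $c=(1,-2,1)$ and small $\omega$, although $\mathfrak m(1,0)>0$. Together with the BKM example, this shows that neither of the classes in Theorems 5.1 and 6.3 contains the other. ◊

## 7. Convergence of the Flows

### 7.1. The quantum natural gradient flow

Let $d(\rho,\sigma)=\log(x_+/x_-)$ be Hilbert's projective distance.

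**Theorem 7.1.** *Let $f\in\mathcal F$ be nondegenerate and let $\rho_0,\sigma\in\mathcal P_n$. Equation (2.4) has a unique global solution in $\mathcal P_n$, with the following properties.*

1. *$D_h[\rho_t\|\sigma]$ is nonincreasing for every $h\in\mathcal F$.*
2. *With $\alpha_f$ from (C2),*
$$D_f[\rho_t\|\sigma]+D_\chi[\rho_t\|\sigma]\le e^{-\alpha_ft}\bigl(D_f[\rho_0\|\sigma]+D_\chi[\rho_0\|\sigma]\bigr).$$
*If $f$ satisfies gradient dominance classically with constant $\alpha$, then $D_f[\rho_t\|\sigma]\le e^{-\alpha t}D_f[\rho_0\|\sigma]$.*
3. *For every $0<\beta<f''(1)$, we have $D_f[\rho_t\|\sigma]\le Ce^{-2\beta t}$, where $C$ depends only on $f$, $\beta$ and $d(\rho_0,\sigma)$. This is false for $\beta>f''(1)$.*
4. *For $f=x\log x$, we have $d(\rho_t,\sigma)\le e^{-t}d(\rho_0,\sigma)$ and*
$$D(\rho_t\|\sigma)+D(\sigma\|\rho_t)\le e^{-t}\bigl(D(\rho_0\|\sigma)+D(\sigma\|\rho_0)\bigr).$$

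The proof uses an endpoint version of Lemma 4.2, proved in Appendix B.

**Lemma 7.2.** *If $\rho v=x_+\sigma v$, then $\operatorname{Re}\langle\rho v,G_fv\rangle\ge f'(x_+)\langle v,\rho v\rangle$. If $\rho v=x_-\sigma v$, then $\operatorname{Re}\langle\rho v,G_fv\rangle\le f'(x_-)\langle v,\rho v\rangle$.*

*Proof of Theorem 7.1.* Lemma 2.2 gives a unique local solution.

The numbers $x_\pm(t)$ are the extreme values of $\langle v,\rho_tv\rangle/\langle v,\sigma v\rangle$, so they are locally Lipschitz. At a time of differentiability, their derivatives equal that of this quotient at any extremal vector $v_\pm$. Such a vector satisfies $\rho v_\pm=x_\pm\sigma v_\pm$, and therefore
$$\frac d{dt}\log x_\pm=-\frac{\operatorname{Re}\langle\rho v_\pm,G_fv_\pm\rangle}{\langle v_\pm,\rho v_\pm\rangle}+\operatorname{Tr}\rho G_f.\tag{7.1}$$
Since $f'(x_-)\le\operatorname{Tr}\rho G_f\le f'(x_+)$, Lemma 7.2 shows that $x_+$ is nonincreasing and $x_-$ is nondecreasing. The solution stays in a compact subset of $\mathcal P_n$, so it is global. Moreover,
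$$\frac d{dt}d(\rho_t,\sigma)\le-\bigl(f'(x_+)-f'(x_-)\bigr)\quad\text{for almost every }t.\tag{7.2}$$

Parts 1, 2 and 4 now follow from (4.2), Corollary 4.3, Theorem 6.1 and (7.2), by Grönwall's inequality.

For part 3, choose $r>0$ such that $e^yf''(e^y)\ge\beta$ for $|y|\le r$. Since $x_-\le1\le x_+$,
$$f'(x_+)-f'(x_-)=\int_{\log x_-}^{\log x_+}e^yf''(e^y)\,dy\ge\beta\min\bigl(d(\rho_t,\sigma),r\bigr).$$
By (7.2), the distance is at most $r$ after time $d(\rho_0,\sigma)/(\beta r)$, and then decays like $e^{-\beta t}$. Taylor's formula and Lemma 2.1 give
$$D_f[\rho_t\|\sigma]\le\tfrac12(x_+-x_-)^2\max_{[x_-,x_+]}f'',$$
which proves the bound. Finally, for diagonal $2\times2$ matrices, (2.4) is a scalar equation whose linearization at $\sigma$ has rate exactly $f''(1)$. This proves optimality. ∎

*Remark 7.3.* Hoeffding's lemma, applied to $-\log x$ under $p$, gives
$$D(\rho\|\sigma)\le d(\rho,\sigma)^2/8.\tag{7.3}$$
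For $\sigma\propto e^{-H}$ and $\rho_0=I/n$, the relative entropy flow therefore satisfies $D(\rho_t\|\sigma)\le\frac12\|H\|^2e^{-2t}$. The time to reach a given accuracy is logarithmic in $\|H\|$, with no assumption of locality, high temperature or a spectral gap. ◊

### 7.2. The steepest entropy ascent equation

Let $H$ be Hermitian and not a multiple of $I$. The equation of [1], with unit relaxation time, is
$$\frac{d\rho}{dt}=-i[H,\rho]-\frac12(\rho K+K\rho)+\operatorname{Tr}(\rho K)\rho,\qquad K=\log\rho+\beta(\rho)H.\tag{7.4}$$
Here $\beta(\rho)=-\operatorname{Cov}_\rho(\log\rho,H)/\operatorname{Cov}_\rho(H,H)$, with the Bures covariance. The dissipative part is the Bures gradient flow of the negative entropy at fixed energy $\operatorname{Tr}\rho H$.

**Theorem 7.4.** *Let $\rho_0\in\mathcal P_n$ have condition number $\kappa_0$. Let $\sigma\propto e^{-b_*H}$, with $b_*\in\mathbb R$, be the Gibbs state with the same energy as $\rho_0$. Then (7.4) has a unique global solution in $\mathcal P_n$, and*
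$$D(\rho_t\|\sigma)\le\tfrac18(\log\kappa_0)^2e^{-2t}.$$

*Proof.* The vector field is smooth and conserves the energy. Conjugation by $e^{itH}$ removes the commutator and does not change $D(\rho_t\|\sigma)$, so we omit that term.

We compare $\rho_t$ with a moving Gibbs state $\tau_t\propto e^{-b(t)H}$, where
$$b'=\beta(\rho_t)-b,\qquad b(0)=0 .$$
Let $x_\pm$ and $v_\pm$ now refer to the pair $(\rho_t,\tau_t)$. The derivative of $\tau_t$ is $-b'H\tau_t$ plus a multiple of $\tau_t$. Using $\rho v_\pm=x_\pm\tau v_\pm$, the computation leading to (7.1) gives
$$\frac d{dt}\log x_\pm=-\frac{\operatorname{Re}\langle\rho v_\pm,(K-b'H)v_\pm\rangle}{\langle v_\pm,\rho v_\pm\rangle}+c(t),$$
with the same scalar $c(t)$ for both signs.

Now $K-b'H=\log\rho+bH$ equals $\log\rho-\log\tau$ up to a multiple of $I$. Lemma 7.2 with $f=x\log x$ yields $\frac d{dt}d(\rho_t,\tau_t)\le-d(\rho_t,\tau_t)$. Since $\tau_0=I/n$,
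$$d(\rho_t,\tau_t)\le e^{-t}\log\kappa_0 .$$

In particular $\kappa_0^{-1}\tau_t\le\rho_t\le\kappa_0\tau_t$. If $b$ were unbounded, then along a sequence of times $\tau_t$, and hence $\rho_t$, would concentrate on an extreme eigenspace of $H$. This contradicts conservation of energy, because $\rho_0>0$. So $\rho_t$ stays in a compact subset of $\mathcal P_n$, and the solution is global.

Finally, $\log\sigma-\log\tau_t$ is a linear combination of $I$ and $H$. Equality of energies gives $D(\rho_t\|\tau_t)=D(\rho_t\|\sigma)+D(\sigma\|\tau_t)$. The claim follows from (7.3). ∎

## 8. Conclusion

We have shown that the target-independent convergence of Fisher–Rao gradient flows does not require commutativity. In the Bures geometry, the dissipation of one $f$-divergence along the flow of another is a classical dissipation plus an explicit nonnegative term. The classical functional inequalities therefore carry over with their optimal constants, even though geodesic convexity is lost. This property characterizes the Bures metric among monotone metrics.

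Open questions include a criterion for gradient dominance for an arbitrary pair $(f,\mathfrak m)$, and the corresponding theory for Petz's $f$-divergences. For algorithms, the main question is how much of the comparison survives time discretization and restriction to a variational family.

## Appendix A. Lemmas for Section 2

*Proof of Lemma 2.1.* The function $A\mapsto\operatorname{Tr}A_+=\max_{0\le T\le I}\operatorname{Tr}TA$ is convex and Lipschitz. At an invertible $A$ it is differentiable, with derivative $\mathbf 1_{(0,\infty)}(A)$.

Hence $F(\gamma)=\operatorname{Tr}(A_\gamma)_+$ is convex, and $F'(\gamma)=-\operatorname{Tr}\sigma P_\gamma$ off $\Sigma$. It equals $\operatorname{Tr}\rho-\gamma\operatorname{Tr}\sigma$ for $\gamma\le x_-$ and vanishes for $\gamma\ge x_+$. Its distributional second derivative $q$ is therefore a positive measure on $[x_-,x_+]$, with mass $\operatorname{Tr}\sigma$ and first moment $\operatorname{Tr}\rho$, and
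$$\int(x-\gamma)_+\,dq=\operatorname{Tr}(\rho-\gamma\sigma)_+,\qquad\int(\gamma-x)_+\,dq=\operatorname{Tr}(\gamma\sigma-\rho)_+ .$$

For $\gamma\notin\Sigma$, we obtain $q((\gamma,\infty))=-F'(\gamma)=\operatorname{Tr}\sigma P_\gamma$ and
$$p((\gamma,\infty))=F(\gamma)+\gamma\operatorname{Tr}\sigma P_\gamma=\operatorname{Tr}\rho P_\gamma .$$
Inserting these identities in (2.3) gives the formulas for $\operatorname{Tr}\sigma G_f$ and $\operatorname{Tr}\rho G_f$. For the last claim, integrate Taylor's formula
$$f(x)=f'(1)(x-1)+\int_0^1f''(\gamma)(\gamma-x)_+\,d\gamma+\int_1^\infty f''(\gamma)(x-\gamma)_+\,d\gamma$$
against $q$. ∎

*Proof of Lemma 2.2.* Let $U$ be a ball with closure in $\mathcal P_n$. There are $0<a<1<b$ such that $a\sigma\le\rho\le b\sigma$ on $U$. So only $\gamma\in[a,b]$ contributes to (2.2).

Each integrand is convex and uniformly Lipschitz in $\rho$. At a given $\rho$, it is differentiable for all but finitely many $\gamma$. By dominated convergence, $D_f$ is differentiable, and its derivative in a traceless direction $\xi$ is
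$$\int_a^bf''(\gamma)\operatorname{Tr}P_\gamma\xi\,d\gamma=\operatorname{Tr}G_f\xi .$$

Let $C=\max_{[a,b]}\gamma f''(\gamma)$. By (2.2), both $D_f$ and $C\,D(\cdot\|\sigma)-D_f$ are convex on $U$. The relative entropy is smooth on $\mathcal P_n$, so the distributional Hessian of $D_f$ is bounded on $U$. Its derivative is therefore Lipschitz there. ∎

## Appendix B. Lemma for Proof of Theorem 7.1

*Proof of Lemma 7.2.* If $\rho v=x\sigma v$ and $\gamma\ne x$, then $\rho v=\frac x{x-\gamma}A_\gamma v$. For $x=x_+$ and $\gamma<x_+$, this gives
$$\langle\rho v,(I-P_\gamma)v\rangle=-\frac{x_+}{x_+-\gamma}\langle v,(A_\gamma)_-v\rangle\le0 .$$
The first claim follows from the second formula in (2.3). For $x=x_-$ and $\gamma>x_-$, it gives
$$\langle\rho v,P_\gamma v\rangle=-\frac{x_-}{\gamma-x_-}\langle v,(A_\gamma)_+v\rangle\le0 .$$
The second claim follows from the first formula in (2.3). ∎
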